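\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\bmdefine{\bA}{A}\bmdefine{\bB}{B}\bmdefine{\bD}{D}\bmdefine{\bG}{G}
\bmdefine{\bH}{H}\bmdefine{\bI}{I}\bmdefine{\bJ}{J}\bmdefine{\bK}{K}
\bmdefine{\bT}{T}\bmdefine{\bU}{U}\bmdefine{\bSigma}{\Sigma}
\bmdefine{\ba}{a}\bmdefine{\be}{e}\bmdefine{\bh}{h}\bmdefine{\bv}{v}
\bmdefine{\bw}{w}\bmdefine{\bx}{x}\bmdefine{\by}{y}\bmdefine{\bz}{z}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
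\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof that Fourth Order Moments\\ Reveal a Secret Block Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secret partition of the coordinates of a block-sparse message can act as a key over an underdetermined Gaussian channel. The main result of Ferreira Da Costa and Mitra on this protocol states that the fourth order moments of the output reveal the partition up to an entrywise error $dN\log^2(N)/M^2$, for blocks of length $d$ and an $M\times N$ channel. We show that their inequality is false as printed, and that no change of its calibration constants repairs it. We then prove it for a corrected calibration, which the eavesdropper can compute, with the smaller error $\cO((d+\log N)N/M^2)$ and the same probability. The proof uses only the law of total covariance, the Cauchy--Schwarz inequality and chi-square tails. We also bound the number of snapshots after which the key is exposed.
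\end{abstract}

\section{Introduction}

Physical layer security draws privacy from the transmission medium itself \cite{bloch}. Underdetermined linear channels offer one way to do so, because a receiver who knows how the nonzero entries of a message are grouped can decode efficiently from fewer measurements \cite{baraniuk,eldar}. Ferreira Da Costa and Mitra \cite{fm} proposed to use this grouping as a key. They also observed that a reused key leaks through the fourth order moments of the channel output. This note gives an elementary proof of that leak.

\subsection{Moment Based Eavesdropping}

The eavesdropper of \cite{fm} correlates the output with each column of the channel, squares the results, and forms their covariance matrix. The central claim \cite[Prop.~4]{fm} is that this matrix, once shifted and rescaled, is entrywise close to the indicator matrix of the partition. The argument there is a sketch, which combines estimates on products of Hadamard squares with a uniform Hanson--Wright type inequality.

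The closest later work is by Ferreira Da Costa, Li and Mitra \cite{flm}. They expand the covariance into sums of dependent quartic terms, invert the Hadamard square of the Gram matrix, and analyze spectral clustering with the Davis--Kahan theorem. The quartic sums are controlled by coherence assumptions on the channel, which include fourth order bounds \cite[Def.~6]{flm}. Their guarantee concerns a different estimator in spectral norm, and we neither use it nor reprove it.

Our ingredients are classical. Grouping variables by the dependence of their energies is the principle of independent subspace analysis \cite{hh}. Removing the Gaussian part of a fourth moment produces a cumulant, a standard device in source separation \cite{brv,gs}. The quantity $\varepsilon$ below is a relative of block coherence \cite{eldar}.

\subsection{Contributions and Paper Organization}

Section~\ref{sec:model} recalls the protocol. Section~\ref{sec:moments} states Theorem~\ref{thm:main}, the corrected and sharpened form of \cite[Prop.~4]{fm}. Proposition~\ref{prop:scalar} shows that a correction is unavoidable, and Corollaries~\ref{cor:asymptotic} and~\ref{cor:finite} give the consequences for the key.

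The whole proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. It is short because no quartic sum has to be concentrated. Conditioning on the active blocks writes the estimator as a sum of nonnegative block contributions. The error is then bounded, for every channel, by two squared Euclidean norms, and for a Gaussian channel these are ratios of chi-square variables. Appendices~\ref{app:scalar} and~\ref{app:finite} prove the complementary results and play no role in the main proof.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_{\max}$ for the largest absolute entry of a matrix, and $\odot$ for the entrywise product. The $N\times N$ identity and all-one matrices are $\bI$ and $\bJ$, and $\be_i$ is the $i$th coordinate vector. For a scalar random variable, $\norm{X}_q=(\rE|X|^q)^{1/q}$. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

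\section{Communication with Block Sparsity}\label{sec:model}

\subsection{Alice's messages}

The key is a map $\cB:\{1,\dots,N\}\to\{1,\dots,R\}$ that splits the coordinates into $R$ blocks of length $d$. Its indicator matrix $\bB$ has entries $B_{ij}=\bm 1_{\cB(i)=\cB(j)}$, and $\bx[r]$ is the restriction of $\bx$ to block $r$. Given $p\in(0,1)$, Alice sends
\begin{equation}
\bx[r]=\xi_r\,\bz[r],\qquad r=1,\dots,R,
\end{equation}
where $\bz\sim\cN(\bm0,\bI)$ and the Bernoulli($p$) variables $\xi_1,\dots,\xi_R$ are all independent.

\subsection{Bob's and Eve's observations}

The channel $\bA\in\bbR^{M\times N}$, with $M<N$, has i.i.d.\ $\cN(0,1/M)$ entries and is independent of the messages. Its columns are $\ba_1,\dots,\ba_N$ and its Gram matrix is $\bG=\bA^\sT\bA$. The receiver Bob and the eavesdropper Eve both know $\bA$ and $p$, and both observe $\by=\bA\bx$. Only Bob knows $\cB$. Following \cite{fm}, Eve studies
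\begin{equation}
\bv=(\bA^\sT\by)\odot(\bA^\sT\by).
\end{equation}
Its covariance $\bSigma_{\bv}$ is taken over the message, with the channel held fixed.

\section{Eavesdropping via Fourth Order Moments}\label{sec:moments}

\subsection{Structure of the Covariance}

The statement of \cite[Prop.~4]{fm} is that, with probability at least $1-C/N$,
\begin{equation}\label{eq:printed}
\norm{c\,(\bSigma_{\bv}-\beta_1\bI-\beta_2\bJ)-\bB}_{\max}\le\frac{dN\log^2N}{M^2},
\end{equation}
where $c^{-1}=3p(1-p)$, $\beta_1=8p-2p^2$ and $\beta_2=2p^2$. This calibration is incorrect, as we show below. We replace it by
\begin{equation}\label{eq:estimator}
\begin{gathered}
\widetilde\bB=\frac{\bD^{-1}(\bSigma_{\bv}-\bH)\bD^{-1}}{p(1-p)},\\
\bH=2p(1-p)\bD^2+2p^2\,\bG^2\odot\bG^2,
\end{gathered}
\end{equation}
where $\bD$ is diagonal with entries $D_i=\norm{\ba_i}^4$. Both $\bD$ and $\bH$ are known to Eve. The scale $p(1-p)$ already appears in \cite[Alg.~1]{fm}, and a shift that depends on the channel is used in \cite{flm}.

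\begin{theorem}[The moments reveal the blocks]\label{thm:main}
Let $24\log N\le M<N$. For every block structure with blocks of length $d$ and every $p\in(0,1)$, with probability at least $1-3/N$,
\begin{equation}\label{eq:main}
\norm{\widetilde\bB-\bB}_{\max}\le\eta\triangleq\frac{216\,(d+6\log N)\,N}{M^2}.
\end{equation}
In particular, the error is at most $dN\log^2(N)/M^2$ once $N$ exceeds an absolute constant. If the entries of $\widetilde\bB$ are capped at $1$, the same conclusions hold for every $1\le M<N$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We have not optimized the numerical constants. In order of magnitude, \eqref{eq:main} improves on the right side of \eqref{eq:printed} by a factor $\log N$ for every $d$, and by a factor $\log^2N$ when $d\ge\log N$.

The next proposition describes the uncorrected covariance. Within a block, its entries carry the factors $D_iD_j$, whose fluctuations no scalar can remove.

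\begin{proposition}[Limits of a scalar calibration]\label{prop:scalar}
Let $\bK=\bSigma_{\bv}/(p(1-p))$.
\begin{enumerate}
\item[(a)] If $M\ge24\log N$ and $p\le\min\{1/2,M/N\}$, then with probability at least $1-C/N$,
\[
|K_{ij}-D_iD_jB_{ij}|\le C\eta\qquad\text{for all } i\ne j.
\]
\item[(b)] Let $N=2M$, $d=2$ and $p=1/4$. The probability that there exist real numbers $c,\beta_1,\beta_2$ satisfying \eqref{eq:printed} tends to $0$ as $N\to\infty$.
\end{enumerate}
\end{proposition}

In the setting of (b), the printed constants send a within-block off-diagonal entry to $1/9$ rather than $1$, while the right side of \eqref{eq:printed} tends to $0$.

Since $\bB$ is binary and $\eta<1/2$ forces $M\ge24\log N$, Theorem~\ref{thm:main} gives exact recovery.

\begin{corollary}[Recovery from the exact covariance]\label{cor:asymptotic}
If $\eta<1/2$, thresholding $\widetilde\bB$ at $1/2$ returns $\bB$ with probability at least $1-3/N$. Eve can then decode every message that Bob can. The condition holds for large $N$ whenever $d=\cO(M^2/(N\log^2N))$.
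\end{corollary}

The last fraction is printed upside down in \cite[Cors.~5 and~7]{fm}. The form above is the one that the rounding argument of that paper calls for.

\subsection{Recovery from Finitely Many Snapshots}

Suppose now that Eve sees $\by_\ell=\bA\bx_\ell$ for $L$ independent messages sent with the same key. Algorithm~\ref{alg:eve} is \cite[Alg.~1]{fm} with the calibration \eqref{eq:estimator}.

\begin{algorithm}[ht]
\caption{Thresholding the Calibrated Covariance}\label{alg:eve}
\begin{algorithmic}[1]
\Require $\by_1,\dots,\by_L$, $\bA$, $p$
\State $\bv_\ell\gets(\bA^\sT\by_\ell)\odot(\bA^\sT\by_\ell)$ for $\ell=1,\dots,L$
\State $\bar{\bv}\gets p\diag(\bG^2)$ \Comment{The mean of $\bv$}
\State $\widehat\bSigma_{\bv}\gets L^{-1}\sum_\ell(\bv_\ell-\bar{\bv})(\bv_\ell-\bar{\bv})^\sT$
\State $\widetilde\bB_L\gets\bD^{-1}(\widehat\bSigma_{\bv}-\bH)\bD^{-1}/(p(1-p))$
\State \Return the indicator of the entries of $\widetilde\bB_L$ that exceed $1/2$
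\end{algorithmic}
\end{algorithm}

\begin{corollary}[Recovery from $L$ snapshots]\label{cor:finite}
Set
\[
\alpha=\frac{M}{pN},\qquad\Lambda=\frac{p+\alpha^{-4}}{p^2(1-p)^2}.
\]
There is an absolute constant $C_0$ such that, if $\eta\le1/4$ and $L\ge C_0\Lambda\log^4(NL)$, then Algorithm~\ref{alg:eve} returns $\bB$ with probability at least $1-4/N$.
\end{corollary}

For fixed $\alpha>1$, a number of snapshots of order $(N/M)^2\log^4N$ is therefore enough. When $d=\cO(N^2/M^2)$, this is at most of the order $L_{\mathrm{crit}}=N^4\log^4(N)/(M^4d)$ announced in \cite[Cor.~7]{fm}.

We do not claim $L_{\mathrm{crit}}$ for longer blocks, and it cannot hold on the whole range of Corollary~\ref{cor:asymptotic}. For $N=2M$, $d=\sqrt N$ and $p=1/4$, it tends to $0$. Yet one message leaves most blocks silent, and even full knowledge of that message does not tell how a uniformly drawn key splits the silent coordinates.

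\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define
\[
\bw_i=\frac{\bA^\sT\ba_i}{\norm{\ba_i}^2}=\be_i+\bh_i,\qquad u_i=\inp{\bw_i}{\bx}.
\]
Then $v_i=D_iu_i^2$. The vector $\bh_i$ has coordinates $h_{ii}=0$ and $h_{ik}=\inp{\ba_i}{\ba_k}/\norm{\ba_i}^2$ for $k\neq i$. Put
\[
\varepsilon=\max_{i,r}\norm{\bh_i[r]}^2,\qquad\tau=\max_i\norm{\bh_i}^2.
\]

\paragraph{Step 1: condition on the active blocks.}
Fix $\bA$. Given $\xi=(\xi_r)_r$, the variables $u_i$ are jointly Gaussian and centered, with covariances
\begin{equation}\label{eq:S}
S_{ij}=\sum_r\xi_r\inp{\bw_i[r]}{\bw_j[r]}.
\end{equation}
Any centered Gaussian pair satisfies $\Cov(X^2,Y^2)=2(\rE XY)^2$ (Isserlis' formula). The law of total covariance thus gives
\[
\Cov(u_i^2,u_j^2)=\Cov(S_{ii},S_{jj})+2\Var(S_{ij})+2(\rE S_{ij})^2.
\]
The last term equals $2p^2(\bG^2)_{ij}^2/(D_iD_j)$, and is removed by $\bH$. The $\xi_r$ are independent with variance $p(1-p)$, so the first two terms equal $p(1-p)T_{ij}$ and $2p(1-p)U_{ij}$, where
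\[
T_{ij}=\sum_r\norm{\bw_i[r]}^2\norm{\bw_j[r]}^2,\qquad
U_{ij}=\sum_r\inp{\bw_i[r]}{\bw_j[r]}^2.
\]
Consequently,\footnote{This is a regrouped form of the noiseless expansion in \cite[Prop.~4]{flm}, except that the matrix called $\bm E_{\cB}$ there receives the coefficient $2p(1-p)$ instead of $2p$. That coefficient must vanish at $p=1$, where the law of $\bx$ does not depend on $\cB$.}
\begin{equation}\label{eq:identity}
\widetilde\bB-\bB=(\bT-\bB)+2(\bU-\bI).
\end{equation}

\paragraph{Step 2: a deterministic bound.}
We claim that all entries of $\bT-\bB$ and $\bU-\bI$ lie in $[0,\delta]$, where $\delta=\varepsilon(2+\sqrt\tau)^2$. Since $\norm{\bw_i[r]}^2=\bm1_{r=\cB(i)}+\norm{\bh_i[r]}^2$,
\[
T_{ij}-B_{ij}=\norm{\bh_j[\cB(i)]}^2+\norm{\bh_i[\cB(j)]}^2+\sum_r\norm{\bh_i[r]}^2\norm{\bh_j[r]}^2.
\]
This lies between $0$ and $2\varepsilon+\varepsilon\tau\le\delta$. The same bound covers the diagonal of $\bU-\bI$, because $U_{ii}=T_{ii}$. For $i\ne j$,
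\[
\inp{\bw_i[r]}{\bw_j[r]}=h_{ji}\bm1_{r=\cB(i)}+h_{ij}\bm1_{r=\cB(j)}+\inp{\bh_i[r]}{\bh_j[r]}.
\]
Viewed as vectors indexed by $r$, the three terms have norms at most $\sqrt\varepsilon$, $\sqrt\varepsilon$ and, by Cauchy--Schwarz, $\sqrt{\varepsilon\tau}$. Hence $0\le U_{ij}\le\delta$, which proves the claim. By \eqref{eq:identity}, every channel with nonzero columns satisfies
\begin{equation}\label{eq:deterministic}
0\le\widetilde B_{ij}-B_{ij}\le3\varepsilon(2+\sqrt\tau)^2\qquad\text{for all }i,j.
\end{equation}

\paragraph{Step 3: the Gaussian channel.}
The variable $Q_i=M\norm{\ba_i}^2$ has law $\chi^2_M$. Given $\ba_i$, the coordinates $h_{ik}$ with $k\ne i$ are i.i.d.\ $\cN(0,1/Q_i)$. So $Q_i\norm{\bh_i[r]}^2$ and $Q_i\norm{\bh_i}^2$ are chi-square variables with at most $d$ and $N$ degrees of freedom, respectively. Markov's inequality and $\rE e^{t\chi_n^2}=(1-2t)^{-n/2}$, at $t=1/4$ and $t=-1/2$, give
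\begin{equation}\label{eq:tails}
\begin{aligned}
\rP(\chi_n^2>2n+12\log N)&\le(2/e)^{n/2}N^{-3}\le N^{-3},\\
\rP(\chi_M^2<M/2)&\le e^{M/4}2^{-M/2}\le e^{-M/12}\le N^{-2}.
\end{aligned}
\end{equation}
Outside an event of probability at most $N(R+1)N^{-3}+N\cdot N^{-2}\le3/N$, we therefore have
\begin{equation}\label{eq:event}
\min_iQ_i\ge\frac M2,\qquad
\varepsilon\le\frac{4(d+6\log N)}{M},\qquad
\tau\le\frac{4N+24\log N}{M}\le\frac{5N}{M}.
\end{equation}
Then $(2+\sqrt\tau)^2\le(2+\sqrt5)^2N/M\le18N/M$, and \eqref{eq:deterministic} yields \eqref{eq:main}.

Finally, $\widetilde B_{ij}\ge B_{ij}$ by \eqref{eq:deterministic}, so capping at $1$ never increases the error and leaves it at most $1$. If $M<24\log N$, then $\eta>1$ and the capped bound is automatic. \qed

\section{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}

(a) By \eqref{eq:estimator}, for $i\ne j$,
\begin{equation}\label{eq:raw}
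K_{ij}=D_iD_j\Big(\widetilde B_{ij}+\frac{2p}{1-p}\inp{\bw_i}{\bw_j}^2\Big),
\end{equation}
and $\inp{\bw_i}{\bw_j}=h_{ij}+h_{ji}+\sum_{k\ne i,j}h_{ik}h_{jk}$. Condition on $\ba_i$ and $\ba_j$, with squared norms at least $1/2$. The summands are then independent, with mean $h_{ij}/Q_j$. Each is a product of two centered Gaussians of variance at most $2/M$, so its subexponential norm is at most $C/M$.

Bernstein's inequality \cite[Thm.~2.8.1]{vershynin} states that a sum of at most $N$ independent centered variables, each of subexponential norm at most $\kappa$, exceeds $t\kappa$ in absolute value with probability at most $2\exp(-\min\{t^2/N,t\}/C)$. Our sum is thus within $C\sqrt{N\log N}/M$ of its mean, except with probability $N^{-3}$. Take a union bound over the pairs and intersect with \eqref{eq:event}. With probability at least $1-C/N$,
\[
\inp{\bw_i}{\bw_j}^2\le C\Big(\frac{N^2}{M^2}\varepsilon+\frac{N\log N}{M^2}\Big)\le\frac{CN}{M}\,\eta
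\qquad\text{for all }i\ne j.
\]
By \eqref{eq:tails}, we also have $\max_i\norm{\ba_i}^2\le3$, except with probability $N^{-2}$. Since $2p/(1-p)\le4M/N$, the claim follows from \eqref{eq:raw} and \eqref{eq:main}.

\medskip
(b) Relabel the coordinates so that $\{1,2\}$ and $\{3,4\}$ are blocks. By the central limit theorem, $\sqrt M(\norm{\ba_i}^2-1)$ tends in law to $\cN(0,2)$. The independent variables $\sqrt M(D_i-1)$, $i\le4$, therefore each tend to $\cN(0,8)$. Here $\eta=\cO(\log(N)/N)$, so part (a) gives
\[
K_{12}-K_{13}\to1\ \text{ in probability},\qquad
\sqrt M\,(K_{12}-K_{34})\to\cN(0,32)\ \text{ in law}.
\]
The right side of \eqref{eq:printed} is $\rho=8\log^2(N)/N$, which is below $1/2$ for large $N$. Suppose that \eqref{eq:printed} holds for some scalars, and set $c'=cp(1-p)$. Subtracting entries gives $|c'(K_{12}-K_{34})|\le2\rho$ and $|c'(K_{12}-K_{13})|\ge1-2\rho$. Hence
\[
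\sqrt M\,|K_{12}-K_{34}|\le\frac{2\rho\sqrt M}{1-2\rho}\,|K_{12}-K_{13}|.
\]
The right side tends to $0$ in probability, while the limit law of the left side has no atom at $0$. The probability of this inequality therefore tends to $0$. \qed

\section{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

We use Rosenthal's inequality: for independent centered variables $Z_k$ and $q\ge2$,
\begin{equation}\label{eq:rosenthal}
\Big\lVert\sum_kZ_k\Big\rVert_q\le Cq\Big[\Big(\sum_k\rE Z_k^2\Big)^{1/2}+\Big(\sum_k\rE|Z_k|^q\Big)^{1/q}\Big].
\end{equation}
It is proved with a smaller constant for symmetric variables in \cite{jsz}, and the centered case follows by symmetrization.

The condition $\eta\le1/4$ forces $M\ge24\log N$. Fix a channel satisfying \eqref{eq:event}. The variable $S_{ii}=\sum_r\xi_r\norm{\bw_i[r]}^2$ from \eqref{eq:S} has mean at most $p(1+\tau)\le6/\alpha$. Its squared coefficients sum to $T_{ii}\le1+\eta\le2$. Hoeffding's inequality gives $\rP(|S_{ii}-\rE S_{ii}|>t)\le2e^{-t^2}$, and \eqref{eq:rosenthal} gives $\norm{S_{ii}-\rE S_{ii}}_4\le Cp^{1/4}$. Thus, for $q\ge2$,
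\[
\norm{S_{ii}}_4^4\le C(p+\alpha^{-4}),\qquad
\norm{S_{ii}}_{2q}^2\le C(q+\alpha^{-2}).
\]

Fix $i,j$ and let $X=(u_i^2-\rE u_i^2)(u_j^2-\rE u_j^2)$. The $(i,j)$ entry of $\widetilde\bB_L-\widetilde\bB$ is an average of $L$ independent copies of $Z=(X-\rE X)/(p(1-p))$. Since $u_k$ is $\cN(0,S_{kk})$ given $\xi$, Cauchy--Schwarz yields
\[
\norm{X-\rE X}_q\le8\max_k\norm{u_k}_{4q}^4\le Cq^2\max_k\norm{S_{kk}}_{2q}^2.
\]
It follows that $\norm{Z}_2\le C\sqrt\Lambda$ and $\norm{Z}_q\le Cq^3\Lambda$. The second bound uses $p(1-p)\Lambda\ge1+\alpha^{-4}\ge(1+\alpha^{-2})/2$.

Take $q=3\log(NL)$, so that $L^{1/q}\le e$. For $C_0$ large enough, \eqref{eq:rosenthal} gives
\[
\norm{(\widetilde\bB_L-\widetilde\bB)_{ij}}_q\le C\Big(q\sqrt{\frac\Lambda L}+\frac{q^4\Lambda}{L}\Big)\le\frac1{5e}.
\]
By Markov's inequality, this entry exceeds $1/5$ in absolute value with probability at most $e^{-q}\le N^{-3}$. Take a union bound over the $N^2$ entries and add the probability that \eqref{eq:event} fails. With probability at least $1-4/N$, we obtain $\norm{\widetilde\bB_L-\bB}_{\max}\le1/4+1/5<1/2$. \qed

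\end{document}
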